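# Stretching a Small Sample: The Sample Complexity of Dense Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum cut of a dense graph, and more generally the optimum of a dense constraint satisfaction problem, can be estimated to within $\varepsilon$ by solving the problem on a random set of variables. The best bound we know of asks for $O(\varepsilon^{-4})$ variables, against a lower bound of $\Omega(\varepsilon^{-2})$. We close this gap with a strong-duality principle that Husain, De Bortoli and Nock used to refine generative models. We treat the best assignment of the sample as data, and refine the uniformly random assignment of a larger set until discriminators built from the constraints cannot tell the two apart. The loss is a Rademacher complexity, and $O(\varepsilon^{-2})$ variables suffice. We then determine the dependence on the arity $r$ and the alphabet size $q$. Up to logarithmic factors, the sample complexity is $r^{5/2}\log^2 q/\varepsilon^2$.

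## 1 Introduction

Many optimization problems on large dense structures can be solved approximately by inspecting a small part. One draws $m$ variables, keeps the constraints among them, and reports the optimum of this induced instance. Goldreich et al. (1998) showed that the sample needed for Max-Cut does not grow with the graph, and results of this kind now underlie property testing and the theory of graph limits.

The induced optimum is biased upwards, because an assignment can exploit accidents of the sample. Alon et al. (2003), Rudelson and Vershynin (2007) and Mathieu and Schudy (2008) brought the sufficient sample size down to $O(\varepsilon^{-4})$, leaving a quadratic gap to the lower bound. To bound the bias, one must turn a good assignment of the sample into a good assignment of all the variables.

We view this as a problem in generative modelling. Husain et al. (2026) improve a base model $\mu$, given data $\nu$ and discriminators $\mathcal H$, by solving

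$$\min_{\bar\mu}\ \{\,d_{\mathcal H}(\nu,\bar\mu)+\mathsf I_f(\bar\mu:\mu)\,\},$$

where $d_{\mathcal H}$ is an integral probability metric (IPM) and $\mathsf I_f$ is an $f$-divergence. They show that the solution is a tilt of $\mu$ by the optimal discriminator, and they bound its generalization error by the Rademacher complexity of $\mathcal H$. Taking $\nu$ to be the optimally labelled sample and $\mu$ the uniformly labelled population, we obtain a bound of the form

$$\mathrm{OPT}(\text{sample})-\mathrm{OPT}(\text{population})\ \le\ \text{generalization gap of a discriminator}.$$

The left side involves $q^m$ assignments. The right side involves only averages of constraints, and these form a much simpler class. We make three contributions.

▷ **(Theorems 1 and 2)** A conditional form of the duality gives error $O(m^{-1/2})$ for every fixed arity and alphabet, with no logarithmic factor. The same bound holds for mean-field free energies at every temperature.

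▷ **(Theorem 3)** Refining one variable at a time gives error $r^{5/4}\log q/\sqrt m$, up to a factor $O(\log^2 m)$.

▷ **(Theorem 4)** Explicit instances show that the exponents of $r$, $\log q$ and $m$ in this bound are all optimal.

## 2 Related Work

Two lines of work are relevant: sampling of dense problems, and duality for restricted divergences.

For fixed arity and alphabet, Alon et al. (2003) proved that $O(\varepsilon^{-4}\log(1/\varepsilon))$ variables suffice. Rudelson and Vershynin (2007) removed the logarithm for arity two, using symmetrization and a comparison inequality to control the cut norm of a random submatrix. Mathieu and Schudy (2008) obtained $O(\varepsilon^{-4})$ for every fixed arity by a greedy extension. The related first sampling lemma of Borgs et al. (2008) has error $m^{-1/4}$, and Jain et al. (2018) gave polynomial bounds for free energies.

For growing $r$ and $q$, the closest result we know is the equivalence of adaptive and oblivious adversaries by Blanc and Valiant (2025). In our notation it corresponds to $O(r^4\log^2q/\varepsilon^4)$ independent samples. The subsampling theorem of Barak et al. (2011), applied to free games by Aaronson et al. (2014), is usually quoted with sample size $\mathrm{poly}(1/\varepsilon)\log q$. Theorem 4 shows that in the model defined below no bound linear in $\log q$ can hold, even for $r=2$.

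The duality between restricted $f$-divergences and IPMs appears in Liu and Chaudhuri (2018). We take from Husain et al. (2026) its use as a construction whose error is charged to the discriminators. Several other tools are borrowed:

- Repeated halving combined with contraction is familiar from Talagrand (1990).
- The one-variable step of Theorem 3 is greedy, as in Mathieu and Schudy (2008). Its analysis combines Maurey's empirical method, chaining, and empirical Bernstein bounds in the style of Maurer and Pontil (2009).
- The parity checks in Theorem 4 resemble the Merlin–Arthur protocols of Aaronson and Wigderson (2009).

## 3 Preliminaries

**Notation.** Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. For a finite set $S$, we write $\mathbb E_S$ for the average over $S$, and $\|g\|_S^2=\mathbb E_S\,g^2$.

**Constraint satisfaction.** Fix $r,q\ge2$. An instance consists of a set $V$ of $N$ variables and a symmetric payoff $\varphi:(V\times[q])^r\to[0,1]$, which vanishes when a variable is repeated. The value $\mathrm{val}$ of a labelled set of at least $r$ variables is the average of $\varphi$ over its $r$-subsets. For $S\subseteq V$, $\mathrm{OPT}(S)$ is the largest value of a labelling of $S$.

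The *sample complexity* $m^*(r,q,\varepsilon)$ is the least $m\ge r$ such that

$$\mathbb E\,|\mathrm{OPT}(S)-\mathrm{OPT}(V)|\le\varepsilon$$

for every instance with $N\ge m$, where $S$ is a uniformly random $m$-subset of $V$.

Exchanging one element of $S$ changes $\mathrm{OPT}(S)$ by at most $r/m$. The martingale that reveals $S$ one element at a time therefore gives

$$\mathrm{Var}\,\mathrm{OPT}(S)\le \frac{r^2}{m},\qquad \Pr\big[\,|\mathrm{OPT}(S)-\mathbb E\,\mathrm{OPT}(S)|>t\,\big]\le2e^{-mt^2/(2r^2)}.\tag{1}$$

It remains to understand the bias.

**Models and discriminators.** A *model* on $S$ is a distribution $\nu$ on $S\times[q]$ whose first marginal is uniform. We write $\mathscr P(S)$ for the set of models, $\mu_S$ for the uniform model, and $\mathsf I(\nu)=\mathrm{KL}(\nu:\mu_S)$.

Let $\mathrm{val}(\nu)$ be the expected value when each $x\in S$ is labelled independently from $\nu(\cdot\mid x)$. For a temperature $\tau\ge0$, put

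$$\mathrm{OPT}_\tau(S)=\max_{\nu\in\mathscr P(S)}\{\mathrm{val}(\nu)-\tau\,\mathsf I(\nu)\},$$

so that $\mathrm{OPT}_0=\mathrm{OPT}$.

A *discriminator* is a real function $h$ of a labelled variable. We set

$$d_{\mathcal H}(\nu,\mu)=\sup_{h\in\mathcal H}\{\mathbb E_\nu h-\mathbb E_\mu h\},\qquad \psi_h(x)=\tau\log\Big(\frac1q\sum_{a}e^{h(x,a)/\tau}\Big),$$

with $\psi_h(x)=\max_a h(x,a)$ when $\tau=0$. The Gibbs variational principle, applied at each $x$, reads

$$\max_{\nu\in\mathscr P(S)}\{\mathbb E_\nu h-\tau\,\mathsf I(\nu)\}=\mathbb E_S\,\psi_h.\tag{2}$$

For $\tau>0$ the unique maximizer is $\nu(a\mid x)\propto e^{h(x,a)/\tau}$.

## 4 How to stretch a sample

We first adapt the duality to models with a fixed marginal. We then use it to extend assignments, and finally sharpen the analysis and prove a matching lower bound.

### 4.1 The ingredient: conditional duality

The following is a conditional version of the duality theorem of Husain et al. (2026). Only the labels are tilted, since every variable must keep its weight.

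**Theorem 1.** *Let $S\subseteq T$, let $\nu\in\mathscr P(S)$, and let $\mathcal H$ be a nonempty compact convex set of functions on $T\times[q]$. Then*

$$\min_{\bar\mu\in\mathscr P(T)}\{d_{\mathcal H}(\nu,\bar\mu)+\tau\mathsf I(\bar\mu)\}=\max_{h\in\mathcal H}\{\mathbb E_\nu h-\mathbb E_T\psi_h\}\le\tau\mathsf I(\nu)+\max_{h\in\mathcal H}\{\mathbb E_S\psi_h-\mathbb E_T\psi_h\}.\tag{3}$$

*If $\tau>0$ and $h^*$ attains the middle maximum, then the minimizer is $\mu^{\mathcal H}(a\mid x)\propto e^{h^*(x,a)/\tau}$.*

*Proof.* The function $\mathscr L(h,\bar\mu)=\mathbb E_\nu h-\mathbb E_{\bar\mu}h+\tau\mathsf I(\bar\mu)$ is continuous, affine in $h$ and convex in $\bar\mu$, on compact convex domains. The minimax theorem and (2) on $T$ give the equality, and (2) on $S$ gives the inequality. Optimal solutions of the two problems form a saddle point. Hence $\mu^{\mathcal H}$ minimizes $\mathscr L(h^*,\cdot)$, which identifies it. ∎

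The last maximum in (3) does not involve $\nu$. One bound on it lets us extend every model of the sample.

### 4.2 A recipe for extending assignments

Suppose that $|T|\le2|S|$. For a distribution $\rho$ on $(T\times[q])^{r-1}$, let

$$h_\rho(z)=r\,\mathbb E_{Z\sim\rho}\,\varphi(z,Z),\qquad \mathcal H_T=\big\{h_\rho:\ \rho\le(2q)^{r-1}\mu_T^{\otimes(r-1)}\big\}.\tag{4}$$

Starting from an optimal model of the sample, repeat two steps until $V$ is reached.

1. Double the current set by adding random variables, or add all that remain.
2. Replace the current model by the minimizer in (3) for the discriminators (4).

**Theorem 2.** *For every instance, every $r\le m\le N$ and every $\tau\ge0$, a uniformly random $m$-subset $S$ satisfies*

$$0\le\mathbb E\,\mathrm{OPT}_\tau(S)-\mathrm{OPT}_\tau(V)\le8\,r^{3/2}\sqrt{\frac{q\log(2q)}m}.$$

*Proof.* (Sketch; details in Appendix A.2.) The payoff lost in one round is at most the IPM between the two models. By Theorem 1, the objective drops by at most $\max_h\{\mathbb E_S\psi_h-\mathbb E_T\psi_h\}$. Contraction bounds this by the Rademacher complexity of $\mathcal H_T$, which has order $|S|^{-1/2}$. The losses form a geometric series. ∎

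**Example 1 (Max-Cut).** Take $r=q=2$, with payoff one on cut edges. The bias is at most $38/\sqrt m$. By (1), $O(\varepsilon^{-2}\log(2/\delta))$ vertices determine the maximum cut density to within $\varepsilon$ with probability $1-\delta$.

**Example 2 (Cut norm).** Let $A$ be a symmetric matrix with entries in $[-1,1]$ and zero diagonal. Use labels in $\{0,1\}^2$ and the two payoffs

$$\varphi((x,a),(y,b))=\tfrac12\pm\tfrac14A_{xy}(a_1b_2+a_2b_1).$$

The larger of the two optima is $\frac12$ plus half the cut norm, normalized by the number of off-diagonal entries. A random $m\times m$ principal submatrix therefore has the same normalized cut norm as $A$, up to an expected error $O(m^{-1/2})$.

**Example 3 (Free energy).** For $\tau>0$, $\mathrm{OPT}_\tau$ is the mean-field free energy of the instance, up to normalization. The bound in Theorem 2 is uniform in the temperature.

### 4.3 Sharp bounds in the arity and the alphabet

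From now on $\tau=0$. When only one variable is added, the relevant discriminator can be written down. It is the gain in value from attaching a labelled variable to the current optimum. This discriminator has small variance on the sample, which leads to a better bound.

**Theorem 3.** *For every instance and every $r\le m\le N$,*

$$\mathbb E\,\mathrm{OPT}(S)-\mathrm{OPT}(V)\le C\,\frac{r^{5/4}\log(qm)\log m}{\sqrt m}.$$

*Proof.* (Sketch; details in Appendix A.3.) Adding a variable to a set of size $k$ costs at most $r/(k+1)$ times the generalization gap of $\psi_h$. The discriminator $h$ is an average of functions described by fewer than $2r$ labelled variables, and their mean square on the labelled sample is at most $1/r$. We approximate $\psi_h$ from below at successive scales. The increments are nonnegative, so their gaps are controlled by their second moments on the sample alone. ∎

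**Theorem 4.** *For all $r,q\ge2$ and $m\ge r$, there is an instance with*

$$\mathbb E\,\mathrm{OPT}(S)-\mathrm{OPT}(V)\ge c\,\min\Big\{1,\ \frac{r^{5/4}\log q}{\sqrt m}\Big\}.$$

*Proof.* (Sketch; details in Appendix A.4.) Parity checks force the labels to describe one table with about $r^{3/2}\log^2q$ binary cells. The payoff rewards agreement between the table and bits carried by the variables. These bits are balanced in every cell of the population, while a sample has chance majorities that the table can follow. ∎

Combining Theorems 2, 3 and 4 with (1) gives our main conclusion.

**Corollary 5.** *Let $\varepsilon$ be below a sufficiently small absolute constant, and put $M=r^{5/2}\log^2q/\varepsilon^2$. Then*

$$cM\le m^*(r,q,\varepsilon)\le C\min\Big\{M\log^4M,\ \frac{r^3q\log q}{\varepsilon^2}\Big\}.$$

*In particular, $m^*=\Theta(\varepsilon^{-2})$ for fixed $r$ and $q$.*

The instances of Theorem 4 explain each factor of $M$.

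**The factor $\varepsilon^{-2}$.** A table with $K$ cells, fitted to $m$ fair bits, gains a bias of order $\sqrt{K/m}$. This is the usual statistical rate.

**The factor $\log^2q$.** One label can hold a row of about $\log q$ cells. Another can hold one parity bit for each of about $\log q$ rows. Pairs of labels can thus keep $\log^2q$ cells consistent.

**The factor $r^{5/2}$.** A constraint that reads $r$ bits amplifies their bias by $\sqrt r$, which contributes a factor $r$. A label that departs from the table gains only about $r^{-1/2}$, so checking it with probability about $r^{-1/2}$ removes the incentive. The other variables in a constraint can therefore supervise a table $r^{3/2}$ times larger.

## 5 Conclusion

Refinement by discriminators reduces the sampling problem for dense constraint satisfaction to a generalization bound. This gives the optimal dependence on the accuracy, and the optimal exponents for the arity and the alphabet.

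Two questions remain. When $r$ or $q$ grows, our bounds on $m^*$ differ by a factor of up to $\log^4M$. Also, Theorem 4 concerns the induced optimum, so another estimator computed from the same sample might depend more mildly on $r$ and $q$.

## A Appendix

### A.1 Tools

**Pairing.** Let $|T|=k+p$ with $1\le p\le k$. Draw distinct $y_1,y_1',\dots,y_p,y_p'$ uniformly from $T$. Independent fair signs $\sigma_i$ decide which member of the $i$th pair is called $x_i$ and which $x_i'$. Put $S'=\{x_1',\dots,x_p'\}$ and $S=T\setminus S'$. Then $S$ is a uniform $k$-subset of $T$, and given $S$, each $x_i$ is uniform on $S$.

**Vector contraction (Maurer, 2016).** If $\Psi:\mathbb R^q\to\mathbb R$ is 1-Lipschitz for the Euclidean norm, then for independent fair signs,

$$\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_i\Psi(h(y_i,\cdot))\le\sqrt2\ \mathbb E\sup_{h\in\mathcal H}\sum_{i,a}\sigma_{ia}h(y_i,a).$$

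The map $h(x,\cdot)\mapsto\psi_h(x)$ qualifies, because it is 1-Lipschitz for the supremum norm.

**Bernstein's inequality.** Suppose that $|Y|\le1$ and $\mathbb EY^2\le s$. With probability at least $1-2e^{-t}$, the mean of $n$ independent copies of $Y$ is within $\sqrt{2st/n}+4t/(3n)$ of $\mathbb EY$.

### A.2 Proof of Theorem 2

Restricting an optimal model of $V$ to a random $S$ preserves both $\mathrm{val}$ and $\mathsf I$ in expectation. This proves the lower bound.

For the upper bound, let $F(\nu)=\mathbb E_{\nu^{\otimes r}}\varphi$ and $\Phi(S)=\max_{\nu\in\mathscr P(S)}\{F(\nu)-\tau\mathsf I(\nu)\}$. Since $\varphi$ vanishes on repeated variables,

$$\Phi(S)\le\mathrm{OPT}_\tau(S)\le\Phi(S)+\frac{r^2}{2|S|}.\tag{5}$$

**One round.** Let $S\subset T$ with $|S|=k$, $|T|=k+p$ and $1\le p\le k$. Any $\nu\in\mathscr P(S)$ and $\bar\mu\in\mathscr P(T)$ are bounded by $2q\,\mu_T$. Hence

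$$\rho=\frac1r\sum_{j=1}^r\nu^{\otimes(j-1)}\otimes\bar\mu^{\otimes(r-j)}$$

is admissible in (4). Telescoping and the symmetry of $\varphi$ give

$$F(\nu)-F(\bar\mu)=\mathbb E_\nu h_\rho-\mathbb E_{\bar\mu}h_\rho\le d_{\mathcal H_T}(\nu,\bar\mu).$$

The set $\mathcal H_T$ is compact and convex. Choose $\nu$ to attain $\Phi(S)$, and choose $\bar\mu$ to be the minimizer in (3). Then

$$\Phi(S)-\Phi(T)\le\max_{h\in\mathcal H_T}\{\mathbb E_S\psi_h-\mathbb E_T\psi_h\}=\frac p{k+p}\max_{h\in\mathcal H_T}\{\mathbb E_S\psi_h-\mathbb E_{T\setminus S}\psi_h\}.$$

Fix $T$ and generate $S$ by pairing. The class $\mathcal H_T$ does not depend on $S$, so Jensen's inequality yields

$$\mathbb E\,\Phi(S)-\Phi(T)\le\frac1{k+p}\,\mathbb E\max_{h\in\mathcal H_T}\sum_{i\le p}\sigma_i\big(\psi_h(y_i)-\psi_h(y_i')\big).\tag{6}$$

**The Rademacher complexity.** Fix the $y_i$ and let $\xi(Z)=\sum_{i,a}\sigma_{ia}\varphi((y_i,a),Z)$. For every admissible $\rho$ and every $\lambda>0$,

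$$\lambda\,\mathbb E_\rho\xi\le\log\mathbb E_\rho e^{\lambda\xi}\le r\log(2q)+\log\mathbb E_{\mu_T^{\otimes(r-1)}}e^{\lambda\xi}.$$

The expectation of the last term over the signs is at most $\lambda^2pq/2$. Optimizing $\lambda$ gives

$$\mathbb E\max_{h\in\mathcal H_T}\sum_{i,a}\sigma_{ia}h(y_i,a)\le r\sqrt{2pqr\log(2q)}.$$

Split (6) into two sums and apply vector contraction to each. With $\Lambda=r^{3/2}\sqrt{q\log(2q)}$, we get

$$\mathbb E\,\Phi(S)-\Phi(T)\le\frac{4\Lambda\sqrt p}{k+p}\le\frac{2\Lambda}{\sqrt k}.$$

**All rounds.** Apply this to the initial segments of sizes $\min\{2^jm,N\}$ in a random ordering of $V$. The total loss is at most $2\Lambda m^{-1/2}\sum_{j\ge0}2^{-j/2}\le7\Lambda/\sqrt m$. Since $m\ge r$, we also have $r^2/(2m)\le\Lambda/\sqrt m$. Now (5) completes the proof. ∎

### A.3 Proof of Theorem 3

We need a deviation bound that uses second moments on $S$ only.

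**Lemma 6.** *Let $S,S'$ be obtained from $T$ by pairing. Let $\mathcal G$ be a set of at most $e^K$ functions on $T$, where $K>0$. Let $g\in\mathcal G$ be chosen as a function of $S$, always with $\|g\|_S\le\alpha$, where $\alpha>0$. If all functions in $\mathcal G$ are nonnegative, then*

$$\mathbb E[\mathbb E_Sg-\mathbb E_{S'}g]\le6\alpha\sqrt{K/p}.$$

*If they are only bounded below by $-1$, the same holds with $16K/p$ added on the right.*

*Proof.* We first show that

$$e^{u-v-8u^2}+e^{v-u-8v^2}\le2\qquad\text{for all }u,v\ge-\tfrac18.\tag{7}$$

By symmetry, assume $d=u-v\ge0$.

Suppose that $|u|\ge d/2$. The left side is then at most $e^{d-2d^2}+e^{-d}$. For $d\ge\frac12$ both terms are at most one. For $d<\frac12$ their sum is at most $(1+d-d^2)+(1-d+d^2/2)\le2$.

Suppose instead that $|u|<d/2$. Then $v<-d/2$, so $d<\frac14$. The left side is at most

$$e^d+e^{-d-2d^2}\le(1+d+0.6d^2)+(1-d-0.875d^2)\le2.$$

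This proves (7).

Now take $\lambda>0$ such that $\lambda g'\ge-\frac18$ for all $g'\in\mathcal G$, and set

$$X_{g'}=\sum_{i\le p}\big[g'(x_i)-g'(x_i')-8\lambda g'(x_i)^2\big].$$

By (7) and the independence of the signs, $\mathbb Ee^{\lambda X_{g'}}\le1$ for each fixed $g'$. Hence $\mathbb E\max_{g'}X_{g'}\le K/\lambda$. Given $S$, each $x_i$ is uniform on $S$, so

$$\mathbb E[\mathbb E_Sg-\mathbb E_{S'}g]\le8\lambda\alpha^2+\frac K{\lambda p}.$$

In the nonnegative case take $\lambda=\sqrt{K/(8p\alpha^2)}$. In the other case use the same $\lambda$ if it is at most $\frac18$. If it is larger, then $\alpha^2<8K/p$, and $\lambda=\frac18$ gives the bound $16K/p$. ∎

Write $v_k$ for the expected optimum of a random $k$-subset, and fix $2r\le k<N$. Let $p=\min\{k,N-k\}$ and $L=L_k=\log(2kq)$. Draw a uniform $(k+p)$-subset $T$ of $V$, and split it into $S$ and $S'$ by pairing. Let $a^*$ be an optimal labelling of $S$, chosen by a fixed rule.

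**Step 1: the discriminator.** A *block* $\omega$ is a labelled subset of $T$ whose size $b$ lies in $\{r,\dots,2r-1\}$. There are at most $e^{2rL}$ blocks. Put $W_\omega(x,a)=0$ if $x$ occurs in $\omega$, and otherwise

$$W_\omega(x,a)=\frac{b+1}r\big[\mathrm{val}(\omega\cup\{(x,a)\})-\mathrm{val}(\omega)\big]=\mathop{\mathrm{avg}}_{J\subseteq\omega,\ |J|=r-1}\varphi((x,a),J)-\mathrm{val}(\omega).$$

The second expression shows that $|W_\omega|\le1$.

Draw a random block by choosing $b$ uniformly and then a uniform $b$-subset of $S$, labelled by $a^*$. Define

$$h=\mathbb E_\omega W_\omega,\qquad s=\mathbb E_\omega W_\omega^2.$$

These functions have three properties. In verifying them, subsets of $S$ carry the labels $a^*$.

(i) *For $x\in S'$, $\mathrm{OPT}(S\cup\{x\})\ge\mathrm{OPT}(S)+\frac r{k+1}\psi_h(x)$.* Indeed, averaging the second expression for $W_\omega$ gives

$$h(x,a)=\frac{k+1}r\big[\mathrm{val}(S\cup\{(x,a)\})-\mathrm{val}(S)\big].$$

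(ii) *For $x\in S$, $\psi_h(x)=h(x,a_x^*)$. Moreover, $\mathbb E_S\psi_h=0$.* Conditioning on $x\notin\omega$ shows that $h(x,a)$ is a positive constant, independent of $x$ and $a$, times

$$\mathrm{val}\big((S\setminus\{x\})\cup\{(x,a)\}\big)-\mathrm{val}(S\setminus\{x\}).$$

By optimality, this is largest at $a=a_x^*$. There it equals $\mathrm{val}(S)-\mathrm{val}(S\setminus\{x\})$, which averages to zero over $x\in S$.

(iii) *The average of $s(x,a_x^*)$ over $x\in S$ is at most $1/r$.* Order $S$ at random and let $U_b$ be the value of its first $b$ elements. The sequence $(U_b)_{b\ge r}$ is a reverse martingale in $[0,1]$, so

$$\sum_{b=r}^{2r-1}\mathbb E(U_{b+1}-U_b)^2\le\mathrm{Var}\,U_r\le\tfrac14.$$

Given $b$ and $x\notin\omega$, the variable $W_\omega(x,a_x^*)$ has the law of $\frac{b+1}r(U_{b+1}-U_b)$. The claim follows because $(b+1)/r\le2$ and $b$ takes $r$ values.

By (i) and (ii),

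$$v_k-v_{k+1}\le\frac r{k+1}\,\Gamma_k,\qquad \Gamma_k:=\mathbb E[\mathbb E_S\psi_h-\mathbb E_{S'}\psi_h].\tag{8}$$

**Step 2: approximation from below.** Fix $S$ and $T$, draw $n$ independent random blocks, and let $\eta=L/n$. Write $\hat h$ and $\hat s$ for the empirical means of $W_\omega$ and $W_\omega^2$.

Apply Bernstein's inequality with $t=2L$ at each of the at most $e^L$ points of $T\times[q]$, using $W_\omega^4\le W_\omega^2$. The total failure probability is at most $4e^{-L}<1$. Hence some list of $n$ blocks satisfies, everywhere on $T\times[q]$,

$$|\hat h-h|\le2\sqrt{s\eta}+3\eta,\qquad|\hat s-s|\le2\sqrt{s\eta}+3\eta.$$

The second inequality implies $s\le2\hat s+10\eta$ and $\hat s\le2s+4\eta$. The function $\underline h=\hat h-3\sqrt{\hat s\eta}-10\eta$ is determined by the list, and it satisfies

$$0\le h-\underline h\le7\sqrt{s\eta}+19\eta.\tag{9}$$

For each $j\ge0$, choose such a function $\underline h_j$ by a fixed rule, with $n=n_j=2^j\lceil L\sqrt r\rceil$. Then $\eta\le2^{-j}r^{-1/2}$. Define

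$$g_j(x)=\max\Big\{-1,\ \max_{i\le j}\max_a\underline h_i(x,a)\Big\}.$$

On all of $T$ we have $-1\le g_0\le g_1\le\dots\le\psi_h$. For $x\in S$, property (ii) gives $\psi_h(x)-g_j(x)\le(h-\underline h_j)(x,a_x^*)$. By (9) and (iii),

$$\|\psi_h-g_j\|_S\le\alpha_j:=7\cdot2^{-j/2}r^{-3/4}+19\cdot2^{-j}r^{-1/2}.$$

Since $h^2\le s$, we also have $\|\psi_h\|_S\le r^{-1/2}$, and thus $\|g_0\|_S\le27r^{-1/2}$.

The tuple $(g_0,\dots,g_j)$ is determined by at most $2n_j$ blocks. It therefore lies in a set that depends only on $T$ and has at most $e^{K_j}$ elements, where $K_j=8\cdot2^jr^{3/2}L^2$.

**Step 3: chaining.** Let $J=\lceil\log_2k\rceil$ and write

$$\psi_h=g_0+\sum_{j=1}^J(g_j-g_{j-1})+(\psi_h-g_J).$$

We bound the contribution of each term to $\Gamma_k$, conditionally on $T$.

- By Lemma 6, the function $g_0$ contributes at most $C(r^{1/4}L/\sqrt p+r^{3/2}L^2/p)$.
- The $j$th increment is nonnegative and has norm at most $\alpha_{j-1}$ on $S$. By Lemma 6, it contributes at most $6\alpha_{j-1}\sqrt{K_j/p}\le CL(1+2^{-j/2}r^{1/4})/\sqrt p$.
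- The remainder is nonnegative on $S'$, so it contributes at most $\alpha_J\le26/\sqrt k$.

Adding these bounds gives

$$\Gamma_k\le C\Big(\frac{r^{1/4}L_k\log k}{\sqrt p}+\frac{r^{3/2}L_k^2}p\Big).\tag{10}$$

**Step 4: summation.** Let $\zeta=r^{5/4}L_m/\sqrt m$. If $\zeta>1$, the theorem is trivial. Otherwise $m\ge2r$, and we sum (8) and (10) over $m\le k<N$. For $k=tm$ with $t\ge1$, the ratios $L_k/L_m$ and $\log k/\log m$ are at most $1+\log t$.

The terms with $k\le N/2$ have $p=k$, and they total at most $C(\zeta\log m+\zeta^2)$.

For the other terms, use $r/(k+1)\le2r/N$, $\sum_{p\le N}p^{-1/2}\le2\sqrt N$ and $\sum_{p\le N}p^{-1}\le2\log N$. They total at most

$$C\Big(\frac{r^{5/4}L_N\log N}{\sqrt N}+\frac{r^{5/2}L_N^2\log N}N\Big)\le C(\zeta+\zeta^2)\log m.$$

Since $\zeta\le1$ and $v_N=\mathrm{OPT}(V)$, we conclude that $v_m-\mathrm{OPT}(V)\le C\zeta\log m$. ∎

### A.4 Proof of Theorem 4

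Put $\ell=\lfloor\log_2q\rfloor$, $u=\lfloor r/2\rfloor$ and $D=\lceil2u^{3/2}\rceil\le3u^{3/2}$. Read labels as elements of $\{0,1\}^\ell$ through a fixed surjection. Let $\chi(z)$ be $z/(3\sqrt u)$ clipped to $[-1,1]$.

**The instance.** Each variable has a type of one of two kinds.

- A *claimer* has type $(d,i,t,s)\in[D]\times[\ell]\times[\ell]\times\{0,1\}$. Its *group* is $d$ and its *cell* is $(d,i,t)$. With label $a$, it scores $+1$ if $a_t=s$ and $-1$ otherwise.
- An *auditor* has type $(d,y)\in[D]\times\{0,1\}^\ell$. With label $b$, it *conflicts* with a claimer $(d,i,t,s)$ of the same group and label $a$ if $b_i\ne\langle y,a\rangle\bmod2$.

Let $P$ give each kind probability $\frac12$ and be uniform within each kind. Take $V$ to have type frequencies exactly $P$, with $N$ as large as we wish.

Consider an ordered $r$-tuple of labelled variables. A claimer in one of the first $u$ positions is *active* if no earlier position holds a claimer of its group. Let $Z$ be the total score of the active claimers. The payoff is zero if an active claimer conflicts with an auditor in positions $u+1,\dots,2u$. Otherwise it is $\frac12+\chi(Z)/50$. On distinct variables, let $\varphi$ be the average of this payoff over all orderings.

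We compute below with independent draws in place of draws without replacement. This changes each expectation by $O(m^2/N)$, which is negligible for large $N$.

**The population optimum is at most $\frac12$.** Fix an assignment of $V$. For a pair $(d,i)$ and a string $a$, let $e(a)$ be the probability that a random auditor of group $d$ has $b_i\ne\langle y,a\rangle\bmod 2$. Distinct strings have different parities for half of all $y$, so $e(a)+e(a')\ge\frac12$ whenever $a\ne a'$. Let $a^{d,i}$ minimize $e$. Every other string then has $e(a)\ge\frac14$.

Condition on the first $u$ positions. Let $K$ count the active claimers whose label differs from their $a^{d,i}$, and put $\kappa=\min\{1,K/(3\sqrt u)\}$.

These claimers lie in distinct groups. Each of the next $u$ positions therefore produces a conflict independently with probability at least $K/(8D)$. Some conflict occurs with probability at least

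$$1-e^{-uK/(8D)}\ge1-e^{-\kappa/8}\ge\kappa/10.$$

Let $Z^*$ be the total score when each active claimer uses $a^{d,i}$ instead. Then $|Z-Z^*|\le2K$, so $\chi(Z)\le\chi(Z^*)+2\kappa$. A conflict destroys a payoff of at least $0.48$. The conditional expected payoff is thus at most

$$\frac12+\frac{\chi(Z^*)}{50}+0.04\kappa-0.048\kappa\le\frac12+\frac{\chi(Z^*)}{50}.$$

The bits $s$ are fair and independent of the cells, so $Z^*$ is symmetric. As $\chi$ is odd, the expected payoff is at most $\frac12$.

**The sample optimum is larger.** Given the $m$ sampled variables, now let $a^{d,i}_t$ be the majority of the bits $s$ in cell $(d,i,t)$, with ties resolved as zero. Give each claimer the label $a^{d,i}$. Give each auditor $(d,y)$ the label with $b_i=\langle y,a^{d,i}\rangle\bmod2$. There are no conflicts, so by exchangeability

$$\mathbb E\,\mathrm{OPT}(S)\ge\frac12+\frac{\mathbb E\chi(Z)}{50},\tag{11}$$

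where $Z$ is computed on the first $r$ draws.

Let $n^*=1+2m/(D\ell^2)$. Call a position $j\le u$ *good* if it holds an active claimer whose cell contains at most $n^*$ sampled variables. Given that position $j$ holds a claimer, it is inactive with probability at most $u/(2D)\le\frac14$. By Markov's inequality, its cell is too large with probability at most $\frac14$. The number $G$ of good positions therefore satisfies $\mathbb EG\ge u/4$.

Condition on all the types except for the bits $s$. Active claimers occupy distinct cells, so their scores are independent. In a cell with $n$ variables, a score has mean

$$\frac1n\,\mathbb E|\sigma_1+\dots+\sigma_n|\ge(3n)^{-1/2},$$

by Hölder's inequality and the fourth moment bound $3n^2$.

Put $\theta=\min\{(3n^*)^{-1/2},(4u)^{-1/2}\}$. Since $\chi$ is nondecreasing, lowering the means can only decrease $\mathbb E\chi(Z)$. Lower them to $\theta$ at good positions and to zero at the other active positions. Realize a score of mean $\theta$ as a forced $+1$ with probability $\theta$, and as a fair sign otherwise. The total is then $B+Z_0$, where $B$ is binomial with parameters $G$ and $\theta$. Given the forced positions, $Z_0$ is a sum of at most $u$ fair signs.

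Under this last conditioning, $\mathbb E\chi(Z_0)=0$, and $|Z_0|\le2\sqrt u$ with probability at least $\frac34$. On that event,

$$\chi(B+Z_0)-\chi(Z_0)\ge\frac{\min\{B,\sqrt u\}}{3\sqrt u},$$

and the difference is nonnegative everywhere. Moreover $\min\{B,\sqrt u\}\ge B-B(B-1)/\sqrt u$. Since $G\theta\le\sqrt u/2$, it follows that $\mathbb E[\min\{B,\sqrt u\}\mid G]\ge G\theta/2$. Hence

$$\mathbb E\chi(Z)\ge\frac{\theta\,\mathbb EG}{8\sqrt u}\ge\frac{\theta\sqrt u}{32}.$$

Finally, $n^*\le\max\{2,\,4m/(D\ell^2)\}$ gives

$$u\theta^2\ge\frac16\min\Big\{1,\frac{u^{5/2}\ell^2}m\Big\}.$$

Substituting into (11), and using $u\ge r/3$ and $\ell\ge\frac12\log_2q$, proves the theorem. ∎
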